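# The Price of Control Limits in Kidney Acceptance with Progressive Disease and Retransplantation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control limit policies for accepting donor kidneys are known to be optimal only under conditions that calibrated models can violate. We study how much such policies can lose in the Markov decision process of Ren, Fu and Marcus, in which a transplant may fail and return the patient to the waitlist. We assume only that the model is monotone, that health never improves, and that the failure probability is at most $\delta<1$. We prove that a two-parameter rule, with control limits in patient state, kidney quality and mismatch level, earns at least a fraction $1/(2+\ln\frac1{1-\delta})$ of the optimal expected reward. The rule accepts fewer offers as health declines, and among policies with this property the factor is exact for every $\delta$. The customary control limits, under which sicker patients accept more offers, have no constant guarantee. If both directions and randomization are allowed, the worst-case ratio is still $2$ at $\delta=0$ and is asymptotic to $\ln\frac1{1-\delta}$ as $\delta\to1$. The guarantee extends to partially ordered patient states of any dimension, and it fails if health can improve.

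## 1. Introduction

A patient with end-stage kidney disease who is offered a kidney must choose between transplantation and further time on dialysis. Waiting may bring a better organ, but health declines in the meantime. Desensitization makes incompatible organs usable, at a higher risk of early graft loss. A patient who loses a graft returns to the waitlist in worse condition and faces the same choice again.

Ren, Fu and Marcus (2022) describe this situation by a Markov decision process (MDP). Under six monotonicity assumptions, they obtain optimal control limits in kidney quality and mismatch level. A control limit in the patient state, under which sicker patients accept more offers, requires three further conditions. Their own calibration does not satisfy all three, and in one of their experiments the optimal policy has no such limit. Control limits are wanted because they are easy to explain and to apply. It is therefore important to know how much is lost by using one when it is not optimal.

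Earlier work on organ acceptance gives sufficient conditions for exact optimality (David & Yechiali, 1985; Alagoz et al., 2004, 2007). So does the general theory of monotone policies (Serfozo, 1976; Oh & Özer, 2016; Krishnamurthy, 2022). Another line of work optimizes over interpretable policies for a given instance. Ciocan and Mišić (2022) use trees for stopping problems, and Garcia et al. (2024) compute the price of restricting hypertension treatment to monotone policies. We are not aware of an earlier worst-case bound for control limits in the model with retransplantation.

The closest guarantees are prophet inequalities. For independent rewards, one threshold earns half of the expected maximum (Samuel-Cahn, 1984). For identically distributed rewards, this remains true under a random horizon with increasing hazard rate (Alijani et al., 2020). These results use a stronger benchmark than ours, but an acceptance in them cannot fail and damage later opportunities. Our proof borrows their division of reward into a price and a surplus (see Kleinberg & Weinberg, 2012). It also uses two classical ideas: greedy selection is optimal for unweighted interval scheduling, and grouping rewards by size costs a logarithm (see Awerbuch et al., 1994). Our logarithmic lower bounds adapt the equal-revenue example from pricing (see Goldberg et al., 2001).

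The policy we analyze accepts an offer if and only if
$$
(\text{probability of success})\times(\text{reward of a successful transplant}-a)\ \ge\ \gamma ,
$$
where $a$ and $\gamma$ are fixed when the patient is listed. Let $\delta$ bound the failure probability and put $\kappa=1/(1-\delta)$. Under the six monotonicity assumptions, and provided that health never improves, our contributions are the following.

1. **An exact guarantee.** Some choice of $(a,\gamma)$ is within a factor $2+\ln\kappa$ of optimal. For every $\delta$, no smaller factor is possible for policies that accept less as health declines.
2. **The direction and number of control limits.** Policies that accept more as health declines can lose an unbounded factor. If each offer type may use $L\le\kappa$ monotone pieces in either direction, the worst-case ratio is $\ln(\kappa/L)$ up to an additive $O(\ln\ln\kappa)$ as $\kappa\to\infty$.
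3. **Many patient features.** The guarantee in item 1 holds for partially ordered patient states. It reduces the choice of a policy to a search over two numbers, whatever the dimension of the state.

Section 2 states the model and Section 3 the results. Section 4 evaluates the bounds, and Section 5 lists open questions. All proofs are in the Appendix.

## 2. Model Formulation

We use the discrete-time model of Ren, Fu and Marcus (2022).

### 2.1. States and Actions

- The **patient state** is $h\in\{1,\dots,H+1\}$. Larger values are worse, and $H+1$ is death.
- An **offer** is a pair $x=(k,m)$ of a quality $k\in\{1,\dots,K\}$ and a mismatch level $m\in\{1,\dots,M\}$. Larger values are again worse.
- When an offer is present, the **action** is to accept it or to wait. Otherwise the patient waits.

### 2.2. Dynamics

- In state $h$, offer $x=(k,m)$ arrives with probability $\mu(x|h)=\mathcal K(k|h)\mathcal M(m)$. With the remaining probability there is no offer in that period.
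- After waiting, the next patient state has law $\mathcal H(\cdot|h)$.
- An accepted offer, which we call an *attempt*, fails with probability $\mathcal D(h,x)$. The next patient state then has law $\mathcal Q(\cdot|h)$.
- A successful transplant or death ends the process.

Throughout, $\mathcal D\le\delta<1$, and we write
$$
p(h,x)=1-\mathcal D(h,x),\qquad p_0=1-\delta,\qquad \kappa=1/p_0 .
$$

### 2.3. Reward Functions

A successful transplant earns $r(h,x)\ge0$. Every other period spent in a living state $h$ earns $c(h)\ge0$. Rewards are discounted by $\lambda\in[0,1]$. If $\lambda=1$, we require that the process ends with probability one under every policy.

### 2.4. Objective Function

A policy $\pi$ accepts offer $x$ in state $h$ with probability $\pi(h,x)$. Its expected total discounted reward from $h$, before the offer is seen, is $v^\pi(h)$. The optimal value is $v(h)$, and the initial state is $h_0$.

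All functions of the patient state are set to zero at death. For such a function $f$, define
$$
w_f=c+\lambda\mathcal Hf,\qquad q_f=c+\lambda\mathcal Qf ,
$$
where $\mathcal Hf(h)=\sum_{h'}\mathcal H(h'|h)f(h')$, and similarly for $\mathcal Q$. Let
$$
T_\pi f(h)=w_f(h)+\sum_x\mu(x|h)\,\pi(h,x)\big[p(h,x)r(h,x)+\mathcal D(h,x)q_f(h)-w_f(h)\big].
$$
We use the following standard facts (Puterman, 1994). A deterministic stationary policy is optimal among all policies, and value iteration converges to the optimal value. The iterates of the monotone operator $T_\pi$ converge to $v^\pi$, so
$$
f\le T_\pi f\ \Rightarrow\ f\le v^\pi,\qquad\qquad f\ge T_\pi f\ \Rightarrow\ f\ge v^\pi. \tag{1}
$$
These facts also hold when the rewards are modified.

## 3. Structural Results

We first give the guarantee and then show that it cannot be improved. The first six assumptions are those of Ren, Fu and Marcus (2022).

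**Assumption 1.** $r(h,k,m)$ is nonincreasing in each argument.

**Assumption 2.** $c(h)$ is nonincreasing.

**Assumption 3.** $\mathcal D(h,k,m)$ is nondecreasing in each argument.

Thus poorer health, a poorer kidney or a poorer match never improves an outcome.

**Assumption 4.** $\mathcal H(\cdot|h)$ and $\mathcal Q(\cdot|h)$ are stochastically increasing in $h$.

**Assumption 5.** $\mathcal Q(\cdot|h)\succeq_{st}\mathcal H(\cdot|h)$ for every $h$.

**Assumption 6.** $\mathcal K(k|h)$ is nonincreasing in $h$ for every $k\le K$.

A sicker patient therefore has worse prospects and no more offers, and a failed transplant does not help. We add one assumption.

**Assumption P (progressive disease).** $\mathcal H(h'|h)=0$ unless $h'\ge h$.

Assumption P holds when the state is driven by age, time on dialysis and earlier transplants, as in the calibration of Ren, Fu and Marcus. We do not use their three further conditions (their Assumptions 7–9).

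**Definition 1.** A policy belongs to

- $\Pi^\uparrow$ if $\pi(h,x)$ is nondecreasing in $h$ for every $x$;
- $\Pi^\downarrow$ if $\pi(h,x)$ is nonincreasing in $h$ for every $x$;
- $\Pi_L$ if, for every $x$, the living states can be split into at most $L$ intervals on each of which $\pi(\cdot,x)$ is monotone.

The deterministic members of $\Pi_1$ are the patient-based control limit policies, with the direction chosen separately for each offer. The optimal control limit policy of Ren, Fu and Marcus lies in $\Pi^\uparrow$.

**Definition 2.** The *price* of a class $\Pi$ is the supremum of
$$
\frac{v(h_0)}{\sup_{\pi\in\Pi}v^\pi(h_0)}
$$
over all instances with $v(h_0)>0$ and $\mathcal D\le\delta$ that satisfy Assumptions 1–6 and P. The prices of the three classes are denoted by $\Gamma^\uparrow(\delta)$, $\Gamma^\downarrow(\delta)$ and $\Gamma_L(\delta)$.

**Definition 3.** For $a,\gamma\ge0$, the *cutoff rule* $\pi_{a,\gamma}$ accepts $x$ in state $h$ if and only if
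$$
p(h,x)\big(r(h,x)-a\big)\ge\gamma .
$$

On the acceptance set both factors are nonnegative. By Assumptions 1 and 3, an accepted triple $(h,k,m)$ therefore remains accepted when any coordinate is lowered. So a cutoff rule lies in $\Pi^\downarrow$ and has control limits in $h$, $k$ and $m$ simultaneously.

**Theorem 1.** *Suppose that Assumptions 1–6 and P hold and that $\mathcal D\le\delta$.*

1. *Let $a=v(h_0)/(2+\ln\kappa)$. There is a $\gamma\in[0,\delta a]$ such that*
$$
v^{\pi_{a,\gamma}}(h_0)\ \ge\ \frac{v(h_0)}{2+\ln\kappa}.
$$
2. *Let $J\ge1$ be an integer, let $C_J=2+J(\kappa^{1/J}-1)$, and let $0<a\le v(h_0)/C_J$. Then $v^{\pi_{a,\gamma}}(h_0)\ge a$ for at least one of the values $\gamma=p_0a(\kappa^{i/J}-1)$, $i=0,\dots,J$.*

The factor has three sources. Charging $a$ for a successful transplant lowers the optimal value by at most $a$. Raising an additional charge per attempt from $0$ to $\delta a$ lowers it by at most $a\ln\kappa$, unless some cutoff rule already earns $a$. At least $a$ then remains, and the rule $\pi_{a,\delta a}$ collects that amount.

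The proof does not require any two patient states to be comparable.

**Corollary 1.** *Theorem 1 holds when the patient states form a finite partially ordered set with death as its greatest element, and Assumptions 1–6 and P are read in that order. Stochastic order is then defined through upper sets.*

**Remark 1.** Suppose we know that $0<v_-\le v(h_0)\le v_+$, and let $\eta\in(0,1]$. Placing $a$ on a geometric grid in Theorem 1(2) gives $O\big(J(1+\eta^{-1}\ln(v_+/v_-))\big)$ candidate rules. The best is within a factor $(1+\eta)C_J$ of optimal. The candidates can be compared by simulation, without solving a Bellman equation.

We next turn to lower bounds.

**Theorem 2.** *For every $\delta\in[0,1)$,*
$$
\Gamma^\downarrow(\delta)=2+\ln\frac1{1-\delta}.
$$
*The lower bound holds even if $M=1$, $\mathcal D\equiv\delta$, and neither $r$ nor the offer law depends on the living state.*

In the worst case, then, no choice of limits or randomization within $\Pi^\downarrow$ improves on the two-parameter rule. The customary direction behaves differently.

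**Theorem 3.** *For every $\delta\in[0,1)$, the following hold.*

1. *$\Gamma^\uparrow(\delta)=\infty$. The price is at least $H$ already on instances with $H$ living states and $\mathcal D\equiv0$.*
2. *$\Gamma_1(\delta)\ge2$. In particular, $\Gamma_1(0)=2$.*

The reason for the asymmetry is as follows. An offer that is valuable to a sick patient is at least as valuable to a healthier one. An offer that is valuable to a healthy patient may become worthless later, and a policy in $\Pi^\uparrow$ must go on accepting it.

The next theorem describes what is gained by allowing more control limits.

**Theorem 4.** *For every $\delta\in[0,1)$ and every integer $L\ge1$,*
$$
\Gamma_L(\delta)\le
\begin{cases}
2+\ln(\kappa/L), & L\le\kappa,\\
1+\kappa/L, & L\ge\kappa .
\end{cases}
$$
*These guarantees are achieved by deterministic policies that also have control limits in $k$ and $m$. Conversely, there is an absolute constant $C$ such that, for $\kappa\ge3$,*
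$$
\Gamma_L(\delta)\ge\ln(\kappa/L)-7\ln\ln\kappa-C .
$$

For fixed $L$ we obtain $\Gamma_L(\delta)/\ln\kappa\to1$ as $\delta\to1$. The logarithmic loss is thus caused by retransplantation, and no fixed number of control limits removes it.

Finally, Assumption P cannot be dropped.

**Theorem 5.** *For every $L\ge1$, the ratio $v(h_0)/\sup_{\pi\in\Pi_L}v^\pi(h_0)$ is unbounded over instances that satisfy only Assumptions 1–6, even with $\mathcal D\equiv0$.*

**Remark 2.** The lower bounds are constructed with $\lambda=1$. The same suprema are obtained with $\lambda<1$. Indeed, discounting lowers the value of every policy, and the value of a fixed policy converges to its undiscounted value as $\lambda\uparrow1$.

**Remark 3.** The guarantees concern total reward, including time on dialysis. No constant guarantee is possible for the gain over never accepting. In the instances for Theorem 3(2), never accepting earns $1$, the best value in $\Pi_1$ tends to $1$, and the optimum tends to $2$.

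## 4. Numerical Illustration

The 70-year-old patient of Ren, Fu and Marcus (2022) has progressive dynamics and failure probabilities of at most $0.095$. The authors report that Assumptions 1–6 hold and that their Assumption 9 does not.

Their Assumption 8 also fails on the printed data. At $k=m=1$, the expected immediate reward of accepting is $11.80$ in state $1$ and $10.82$ in state $2$. The relative difference is $0.091$, whereas that assumption allows at most $0.007$.

Theorems 1 and 4 apply nonetheless, including to their second experiment, in which the optimal policy has no patient-based control limit. Table 1 evaluates the guarantees. The value $\delta=0.19$ corresponds to doubling their failure probabilities.

**Table 1.** Guaranteed percentage of the optimal value, rounded down.

| $\delta$ | $L=1$ | $L=2$ | $L=5$ | $L=10$ |
|---|---|---|---|---|
| 0 | 50.0 | 66.6 | 83.3 | 90.9 |
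| 0.095 | 47.6 | 64.4 | 81.9 | 90.0 |
| 0.19 | 45.2 | 61.8 | 80.1 | 89.0 |
| 0.5 | 37.1 | 50.0 | 71.4 | 83.3 |
| 0.9 | 23.2 | 27.7 | 37.1 | 50.0 |

These are worst-case figures, valid for any number of states and offers. The lower-bound instances use widely separated time scales, and a calibrated model may lose far less.

## 5. Conclusions and Future Research

In the monotone kidney acceptance model with progressive disease, a cutoff rule is always within a factor $2+\ln\frac1{1-\delta}$ of optimal. This is the exact price of policies that accept less as health declines. The opposite direction is optimal under the stronger conditions of Ren, Fu and Marcus, but it has no constant guarantee without them.

Several questions remain open. We have not determined $\Gamma_1(\delta)$ exactly for $\delta>0$, or $\Gamma_L(\delta)$ exactly for $L\ge2$. It would also be useful to bound the price under limited recovery, or when the harm of a failed transplant depends on the mismatch level.

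## Appendix A. Proofs

### A.1. Upper Bounds

Assumptions 1–6 and P are in force in this subsection. We assume $v(h_0)>0$, since otherwise there is nothing to prove. By Assumptions 5 and P, the patient state never leaves $\{h:h\ge h_0\}$, so we discard all other states. A nonincreasing function then attains its maximum at $h_0$.

If $f$ is nonnegative and nonincreasing, Assumptions 2, 4 and 5 give
$$
w_f\text{ and }q_f\text{ are nonincreasing},\qquad 0\le q_f\le w_f. \tag{2}
$$

For $\theta,\gamma\ge0$, the *charged problem* deducts $\theta$ for a successful transplant and $\gamma$ for every attempt. Let $u_{\theta,\gamma}$ be its optimal value. Its Bellman operator is
$$
Bf(h)=w_f(h)+\sum_x\mu(x|h)\big[Z_f(h,x)-w_f(h)\big],
$$
where
$$
Z_f=\max\{\,w_f,\ p(r-\theta)-\gamma+\mathcal Dq_f\,\}.
$$

**Lemma 1.** *The function $u=u_{\theta,\gamma}$ is nonnegative and nonincreasing, and $q_u\le w_u\le u$. The charged problem has an optimal policy that accepts only offers accepted by $\pi_{\theta,\gamma}$.*

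*Proof.* Let $f$ be nonnegative and nonincreasing. Fix $x$ and living states $h\le h'$, and let primes denote values at $h'$. We claim that $Z_f\ge Z_f'$.

If $Z_f'=w_f'$, this follows from (2). Otherwise
$$
p'(r'-\theta-q_f')>\gamma+w_f'-q_f'\ge0 .
$$
Since $r\ge r'$, $q_f\ge q_f'$ and $p\ge p'$, we obtain
$$
Z_f\ge p(r'-\theta)+(1-p)q_f'-\gamma\ge p'(r'-\theta)+(1-p')q_f'-\gamma=Z_f' .
$$

Because $Z_f\ge w_f$, Assumption 6 and the claim give
$$
Bf(h)\ge\Big(1-\sum_x\mu(x|h')\Big)w_f(h)+\sum_x\mu(x|h')Z_f(h,x)\ge Bf(h')\ge0 .
$$
Value iteration from zero shows that $u$ is nonnegative and nonincreasing. The inequalities $q_u\le w_u\le u$ follow from (2) and $u=Bu$. Finally, if $p(r-\theta)<\gamma$, then accepting is worth less than $\mathcal Dq_u\le w_u$. ∎

The next lemma shows that a cutoff rule earns a large reward whenever some policy can make many attempts within its acceptance set.

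**Lemma 2.** *Let $a>0$ and $\gamma\ge0$. Let $\sigma$ be a policy that accepts only offers accepted by $\pi_{a,\gamma}$, and let $A^\sigma$ be its expected discounted number of attempts from $h_0$. Then*
$$
v^{\pi_{a,\gamma}}(h_0)\ge\min\{a,\ (\gamma+p_0a)A^\sigma\}.
$$

*Proof.* Write $\pi=\pi_{a,\gamma}$ and $s(h)=\sum_x\mu(x|h)\pi(h,x)$. The function $s$ is nonincreasing, by Assumption 6 and because $\pi\in\Pi^\downarrow$. On living states define
$$
\nu_0=0,\qquad z_j=1+\delta\lambda\mathcal Q\nu_j,\qquad \nu_{j+1}=(1-s)\lambda\mathcal H\nu_j+s\,z_j .
$$
The recursion is monotone and $1+\delta\kappa=\kappa$, so $0\le\nu_j\le\nu_{j+1}\le\kappa$.

We show by induction that $\nu_j$ is nonincreasing and $\nu_j\le z_j$. This is clear for $j=0$. If it holds for $j$, Assumption P gives
$$
\lambda\mathcal H\nu_j\le\nu_j\le z_j .
$$
Thus $\nu_{j+1}$ is a mixture of two nonincreasing functions, with a nonincreasing weight on the larger one. It is therefore nonincreasing, and $\nu_{j+1}\le z_j\le z_{j+1}$.

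The limits $\nu$ and $z=1+\delta\lambda\mathcal Q\nu$ satisfy
$$
\nu=(1-s)\lambda\mathcal H\nu+s\,z,\qquad \lambda\mathcal H\nu\le z. \tag{3}
$$
Using $\mathcal D\le\delta$, $\sigma\le\pi$ and (3), we find
$$
\lambda\mathcal H\nu+\sum_x\mu\,\sigma\,\big[1+\mathcal D\lambda\mathcal Q\nu-\lambda\mathcal H\nu\big]\le\lambda\mathcal H\nu+s(z-\lambda\mathcal H\nu)=\nu .
$$
Applying (1) with a reward of one per attempt yields $A^\sigma\le\nu(h_0)$.

Now put $t=\min\{\gamma+p_0a,\ a/\nu(h_0)\}$, with $a/0=\infty$, and let $f=t\nu$. Then $0\le f\le a$, so $\lambda\mathcal Qf\le a$. For every offer accepted by $\pi$,
$$
pr+\mathcal Dq_f\ \ge\ \gamma+pa+(1-p)\lambda\mathcal Qf\ \ge\ \gamma+p_0a+\delta\lambda\mathcal Qf\ \ge\ tz .
$$
The middle step uses $p\ge p_0$ and $\lambda\mathcal Qf\le a$. Also $w_f\ge t\lambda\mathcal H\nu$. Hence $T_\pi f\ge f$ by (3), and (1) gives
$$
v^\pi(h_0)\ge t\nu(h_0)\ge\min\{a,(\gamma+p_0a)A^\sigma\}. \qquad ∎
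$$

**Lemma 3.** *Let $a>0$, let $1\le L\le\kappa$, and let $J\ge1$ be an integer. Put $\tau=(\kappa/L)^{1/J}$ and $\gamma_i=p_0a(\tau^i-1)$, so that $\gamma_J=a/L-p_0a$. If $v^{\pi_{a,\gamma_i}}(h_0)<a$ for $i=0,\dots,J-1$, then*
$$
u_{a,\gamma_J}(h_0)\ge v(h_0)-a-aJ(\tau-1).
$$

*Proof.* At most one transplant succeeds, so $u_{a,0}(h_0)\ge v(h_0)-a$.

Fix $i<J$, and let $\sigma$ be the optimal policy that Lemma 1 provides for the charges $(a,\gamma_i)$. Lemma 2 and the hypothesis give $A^\sigma\le a/(\gamma_i+p_0a)$. Evaluating $\sigma$ under the charges $(a,\gamma_{i+1})$ shows that
$$
u_{a,\gamma_i}(h_0)-u_{a,\gamma_{i+1}}(h_0)\le(\gamma_{i+1}-\gamma_i)A^\sigma\le a(\tau-1).
$$
Summing over $i$ completes the proof. ∎

**Lemma 4.** *Let $u=u_{\theta,\gamma}$ and $0<t\le1$. Suppose that a deterministic policy $\pi$ satisfies*

- *(i) $pr+t\mathcal Dq_u\ge tw_u$ at every accepted pair $(h,x)$;*
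- *(ii) $p(r-\theta)-\gamma+\mathcal Dq_u\le w_u$ at every rejected pair $(h,x)$.*

*Then $v^\pi\ge tu$.*

*Proof.* Let $f=tu$. Since $c\ge0$, we have $w_f\ge tw_u$ and $q_f\ge tq_u$.

At an accepted pair, (i) and the inequality $pr\ge t(p(r-\theta)-\gamma)$ give $pr+\mathcal Dq_f\ge tZ_u$. At a rejected pair, (ii) gives $w_f\ge tw_u=tZ_u$. Averaging over the offers and the event that there is none yields $T_\pi f\ge tBu=f$. Now apply (1). ∎

#### Proof of Theorem 1 and Corollary 1

We first show that, for $a>0$,
$$
u_{a,\delta a}(h_0)\ge a\quad\Longrightarrow\quad v^{\pi_{a,\delta a}}(h_0)\ge a. \tag{4}
$$
Apply Lemma 4 with $u=u_{a,\delta a}$ and $t=a/u(h_0)$. At an accepted pair,
$$
pr\ge\delta a+p_0a=a\ge tu\ge tw_u ,
$$
which gives (i). At a rejected pair, $p(r-a)-\delta a<0$ and $\mathcal Dq_u\le w_u$, which gives (ii). This proves (4).

For part 2, take $L=1$ in Lemma 3, so that $\gamma_J=\delta a$. Either one of the rules with $i<J$ earns at least $a$, or
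$$
u_{a,\delta a}(h_0)\ge v(h_0)-(C_J-1)a\ge a .
$$
In the second case, (4) shows that the rule with $i=J$ earns at least $a$.

For part 1, suppose that $v^{\pi_{a,\gamma}}(h_0)<a$ for all $\gamma\in[0,\delta a]$. Then Lemma 3 applies with $L=1$ for every $J$. Letting $J\to\infty$ gives
$$
u_{a,\delta a}(h_0)\ge v(h_0)-a-a\ln\kappa=a ,
$$
and (4) yields a contradiction.

These arguments compare states only in pairs $h\le h'$. They use Assumptions 4 and 5 only for expectations of monotone functions and for the upper set $\{h\ge h_0\}$. They are therefore valid for a partial order, which proves Corollary 1. ∎

#### Proof of the upper bounds in Theorem 4

Suppose first that $a>0$ and $\theta,\gamma\ge0$ satisfy
$$
p_0\theta+\gamma\ge a/L,\qquad u_{\theta,\gamma}(h_0)\ge a. \tag{5}
$$
We construct a policy in $\Pi_L$ that earns at least $a$.

Let $u=u_{\theta,\gamma}$ and $t=a/u(h_0)$, so that $0\le tw_u\le a$. Let $\hat w(h)$ be the smallest positive multiple of $a/L$ that is at least $tw_u(h)$. Then $\hat w$ is nonincreasing, takes at most $L$ values, and satisfies $\hat w-a/L\le tw_u\le\hat w$. Let $\pi$ accept if and only if
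$$
Y(h,x):=pr+t\mathcal Dq_u\ \ge\ \hat w(h).
$$

If $(h',x')$ is accepted, then $Y(h',x')\ge tq_u(h')$, and hence $r(h',x')\ge tq_u(h')$. As in Lemma 1, it follows that $Y(h,x)\ge Y(h',x')$ whenever $(h,x)\le(h',x')$ coordinatewise. So $\pi$ has control limits in $k$ and $m$. It is also nonincreasing in $h$ on each interval where $\hat w$ is constant, so $\pi\in\Pi_L$.

Condition (i) of Lemma 4 holds by construction. For (ii), consider a rejected pair and put $g=p(r-\theta)-\gamma$. If $g\le0$, then (ii) is immediate. If $g>0$, then $tg\le g\le pr-a/L$ by (5), and so
$$
t(g+\mathcal Dq_u)\le Y-a/L<\hat w-a/L\le tw_u .
$$
Lemma 4 now gives $v^\pi(h_0)\ge a$.

If $L\ge\kappa$, take $a=v(h_0)/(1+\kappa/L)$, $\theta=\kappa a/L$ and $\gamma=0$. Then $u_{\theta,0}(h_0)\ge v(h_0)-\theta=a$, so (5) holds.

If $L\le\kappa$, take $a=v(h_0)/(2+\ln(\kappa/L))$. We are done if some cutoff rule earns at least $a$. Otherwise, Lemma 3 with $J\to\infty$ gives (5) for $\theta=a$ and $\gamma=a/L-p_0a$. ∎

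### A.2. Lower Bounds

All instances below have $\lambda=1$, $M=1$ and a constant failure probability. There are $n$ offer types, and type $i$ arrives with probability $\mu_i$ in every living state. Assumptions 3 and 6 therefore hold. We sometimes number the states from $0$.

Each instance depends on a large parameter $N$. The notation $o(1)$ refers to $N\to\infty$ with all other parameters fixed, and it is uniform over policies.

Consider a state $h$ that is left after any attempt, and that is left with *exit probability* $\varepsilon$ after waiting. Put $\rho(h)=\sum_i\mu_i\pi(h,i)$. The expected length of the stay in $h$ is $1/d$, where
$$
d=\rho+(1-\rho)\varepsilon\ \ge\ \max\{\rho,\ \varepsilon,\ (1-\varepsilon)(\rho+\varepsilon)\}. \tag{6}
$$
The stay ends with an attempt of type $i$ with probability $\mu_i\pi(h,i)/d$.

Three of the constructions use the scales
$$
\varepsilon_i=N^{2(i-n)-2}\quad(0\le i\le n),\qquad \mu_i=N\varepsilon_i\quad(1\le i\le n). \tag{7}
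$$
For these, define the *level* $b(h)$ of a policy as the largest $i\in\{1,\dots,n\}$ such that $\max_j\mu_j\pi(h,j)\ge\varepsilon_i/\sqrt N$. Put $b(h)=0$ if there is no such $i$.

**Lemma 5.** *Assume (7), and let $h$ have exit probability $\varepsilon_i$ with $i\ge1$.*

1. *A policy that accepts exactly type $i$ at $h$ makes an attempt during the stay with probability $1-o(1)$.*
2. *If $b(h)<i$, an attempt during the stay has probability $o(1)$.*
3. *Whatever the exit probability, an attempt of a type $j<b(h)$ during the stay has probability $o(1)$.*
4. *If $\pi\in\Pi^\downarrow$, then $b$ is nonincreasing. If $\pi\in\Pi_L$, then $b$ changes value at most $n(n+1)L$ times as the state increases.*

*Proof.* Part 1 follows from $\mu_i=N\varepsilon_i$. In part 2, the probability is at most $\rho/\varepsilon_i\le n/\sqrt N$.

In part 3 we may assume $b=b(h)\ge1$. Then $\sum_{j<b}\mu_j\le2\varepsilon_b/N$ and $\rho\ge\varepsilon_b/\sqrt N$, so the probability is at most $2/\sqrt N$.

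For part 4, note that $b$ is the maximum of $n$ levels, one for each type. Each takes values in $\{0,\dots,n\}$ and is a nondecreasing function of $\pi(h,j)$. This proves the first assertion. With $L$ monotone pieces, each of these levels changes at most $nL+L-1$ times, which proves the second. ∎

#### Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, use (7) with living states $0,\dots,n$, initial state $0$, and $\mathcal D\equiv\delta$. Let $\alpha=n^{-1/2}$ with $n\ge2$.

*Dynamics.* Declare state $1$ *open*, and declare each of the states $2,\dots,n$ open independently with probability $\alpha$. Let $G(h)$ be the first open state after $h$, or death if there is none.

- After waiting in $h$, the patient moves to $G(h)$ with probability $\varepsilon_h$ and otherwise stays.
- After a failure in $h$, the patient moves to $G(\max\{h,1\})$.

Since both $G(h)$ and $\varepsilon_h$ are nondecreasing, a coupling with common random variables verifies Assumptions 4 and 5. Assumption P is clear.

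*Rewards.* Put $y_0=0$ and
$$
y_i=1-\delta(1-\alpha p_0)^{i-1}\qquad(1\le i\le n).
$$
This is the probability of a success when one attempt is made in each open state among $1,\dots,i$. Type $i$ has reward $r_i=1/y_i$ in every living state. Let $c(0)=\varepsilon_0$, and let $c=0$ elsewhere. Assumptions 1 and 2 hold.

*The optimal value.* Wait in state $0$, and accept exactly type $i$ in each state $i\ge1$. By Lemma 5(1),
$$
v(0)\ge1+\sum_{i=1}^n\frac{y_i-y_{i-1}}{y_i}-o(1).
$$
The term $i=1$ equals $1$. The other terms form a Riemann sum for $\int_{p_0}^{y_n}dy/y$ with mesh at most $\alpha$, and $y_n\to1$ as $n\to\infty$. The bound therefore tends to $2+\ln\kappa$ when we let $N\to\infty$ and then $n\to\infty$.

*Policies in $\Pi^\downarrow$.* It remains to show that each of them earns at most $1+o(1)$.

Suppose first that $b(h)<h$ for all $h\ge1$. By Lemma 5(2), these states contribute $o(1)$. Since $p_0r_i\le1$ for all $i$, (6) shows that state $0$ contributes at most
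$$
\frac{\varepsilon_0+\rho(0)}{d}\le\frac1{1-\varepsilon_0}.
$$

Otherwise, let $j\ge1$ be the last state with $b(j)\ge j$. The states after $j$ contribute $o(1)$. For $h\le j$ we have $b(h)\ge j$, by Lemma 5(4). In particular $\rho(0)\ge\varepsilon_1/\sqrt N$, so the expected waiting reward is at most $\varepsilon_0/\rho(0)=o(1)$.

By Lemma 5(3), except with probability $o(1)$, every attempt in a state $h\le j$ has a type of at least $j$, and hence a reward of at most $r_j$. There is at most one attempt in states $0$ and $1$ together, and at most one in each open state among $2,\dots,j$. A success in these states therefore has probability at most $y_j$. The total reward is at most $r_jy_j+o(1)=1+o(1)$. ∎

#### Proof of Theorem 3

Let $\mathcal D\equiv0$ and $\mathcal Q=\mathcal H$. The living states are $1,\dots,n$. After waiting in $h$, the patient moves to $h+1$ with probability $e_h=N^{-h}$ and otherwise stays.

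Fix $\eta\in(0,1]$. Type $i$ arrives with probability $\eta e_i$. Its reward is $1$ if $h\le i$ and $0$ otherwise. Let $c=0$. With quality $k=n+1-i$, Assumptions 1–6 and P hold. Accepting exactly type $h$ in state $h$ gives
$$
v(1)\ge1-(1+\eta)^{-n}-o(1). \tag{8}
$$

For $\pi\in\Pi_1$, write $\rho=\rho^\uparrow+\rho^\downarrow$. Here $\rho^\uparrow$ collects the types for which $\pi$ is nondecreasing in $h$, and $\rho^\downarrow$ collects the rest. Thus $\rho^\uparrow$ is nondecreasing and $\rho^\downarrow$ is nonincreasing.

*Claim.* If $\rho^\downarrow(h)<e_h/\sqrt N$ for all $h\ge1$, then states $1,\dots,n$ contribute at most $\eta+o(1)$.

To prove it, let $j\ge1$ be the first state with $\rho^\uparrow(j)\ge e_j/\sqrt N$. In each earlier state $h\ge1$, and in all of them if there is no such $j$, an attempt has probability at most $2/\sqrt N$.

In state $h$, offers with positive reward arrive with probability at most $\eta e_h/(1-1/N)$. By (6), state $j$ therefore contributes at most $\eta+o(1)$. For $h>j$ we have $\rho(h)\ge\rho^\uparrow(j)\ge\sqrt N e_h$, so (6) shows that $h$ contributes $o(1)$. This proves the claim.

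For part 1, start in state $1$. A policy in $\Pi^\uparrow$ has $\rho^\downarrow=0$. By (8) and the claim, the price on instances with $n$ living states is at least $(1-(1+\eta)^{-n})/\eta$. This tends to $n$ as $\eta\to0$.

For part 2, take $\eta=n^{-1/2}$ and add an initial state $0$, which leads to state $1$ with probability $e_0=N^{-n-1}$. Let $c(0)=e_0$ and $r(0,\cdot)=1$. Waiting in state $0$ earns $1$, so
$$
v(0)\ge2-(1+\eta)^{-n}-o(1).
$$

Let $\pi\in\Pi_1$. If the hypothesis of the claim holds, then state $0$ contributes at most $1/(1-e_0)$ by (6), and the total is at most $1+\eta+o(1)$. If it fails, then $\rho(0)\ge\rho^\downarrow(0)\ge\sqrt Ne_0$. The expected waiting reward is then $o(1)$, and the total is at most $1+o(1)$.

Letting $N\to\infty$ and then $n\to\infty$ gives $\Gamma_1(\delta)\ge2$. Theorem 1 gives equality at $\delta=0$. ∎

#### Proof of the lower bound in Theorem 4

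Put
$$
\ell=\ln\kappa,\qquad R=L\lceil\ell^6\rceil,\qquad S=\lfloor\kappa/(R\ell)\rfloor .
$$
If $S=0$, then $\ln(\kappa/L)-7\ln\ell$ is bounded above by an absolute constant, and the assertion is trivial. So assume $S\ge1$.

For $s=1,\dots,S$, let $i(s)=1+\lceil\ell\ln s\rceil$. Use (7) with $n=i(S)\le\ell^2+2$. Let $c=0$ and $\mathcal D\equiv\delta$, and give type $i$ the reward $r_i=e^{-(i-1)/\ell}$ in every living state. Then
$$
e^{-1/\ell}/s\le r_{i(s)}\le1/s .
$$

The living states form $R$ consecutive rounds of $S$ states each, and the patient starts in the first state. The $s$th state of each round has exit probability $\varepsilon_{i(s)}$. Both an exit and a failure lead to the next state, which after the last living state is death. Assumptions 1–6 and P hold.

Consider the policy that accepts exactly type $i(s)$ in the $s$th state of each round. It reaches every living state with probability at least $\delta^{RS}\ge1-RS/\kappa\ge1-1/\ell$. Hence
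$$
v(h_0)\ge(1-1/\ell)\,e^{-1/\ell}\,p_0R\ln S-o(1). \tag{9}
$$

Now let $\pi\in\Pi_L$. By Lemma 5(2) and (3), up to $o(1)$, the $s$th state of a round contributes nothing if its level $b$ is below $i(s)$. Otherwise it contributes at most $p_0r_b\le p_0/s$. Every round therefore contributes at most $p_0(1+\ell)+o(1)$.

If the level equals a constant $b\ge1$ throughout a round, then at most $1/r_b$ of its states have $i(s)\le b$. Such a round contributes at most $p_0+o(1)$, as does a round of constant level $0$. By Lemma 5(4), at most $n(n+1)L$ rounds have a nonconstant level. Thus
$$
v^\pi(h_0)\le p_0\big[R+n(n+1)L(1+\ell)\big]+o(1)=p_0R\big(1+O(1/\ell)\big)+o(1). \tag{10}
$$

Divide (9) by (10) and let $N\to\infty$. Since $\ln S\le\ell$,
$$
\Gamma_L(\delta)\ge\ln S-O(1)\ge\ln(\kappa/L)-7\ln\ell-O(1),
$$
with absolute implied constants. ∎

#### Proof of Theorem 5

Use (7), with $c=0$, $\mathcal D\equiv0$ and $\mathcal Q=\mathcal H$. Put $R=n^2(n+1)L$ and $J=nR$. States $1,\dots,J$ form $R$ rounds of $n$ states. Let $s(h)\in\{1,\dots,n\}$ be the position of $h$ in its round, and give $h$ the exit probability $\varepsilon_{s(h)}$. The initial state is $J+1$, with exit probability $\zeta=N^{-2n-1}$. Death is state $J+2$.

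*Dynamics.* Let $F_h$ equal $h+1$ with the exit probability of $h$, and equal $h$ otherwise. Put $\beta_j=N^{-(J+1-j)}$ for $j\le J$. Independently of $F_h$, let $X=j$ with probability $\zeta\beta_j$, and let $X=J+2$ otherwise. After waiting in a living state $h$, the next state is $\min\{F_h,X\}$. We call the event $X<F_h$ a *recovery*. This kernel is stochastically increasing.

*Rewards.* Let $r(J+1,\cdot)=0$, and for $h\le J$ let
$$
r(h,i)=
\begin{cases}
1/\beta_h, & i\le s(h),\\
1/(N\beta_h), & i>s(h).
\end{cases}
$$
Assumptions 1–6 hold.

*The optimal value.* Wait in the initial state, and accept exactly type $s(h)$ in each state $h\le J$. The first move is to $j$ with probability $(1-o(1))\beta_j$. Since $\zeta\le\varepsilon_1$, the patient then receives $1/\beta_j$ with probability $1-o(1)$. Hence $v(h_0)\ge nR-o(1)$.

*Policies in $\Pi_L$.* Let $N\ge\max\{J,12\}$. From any state, the expected time until the process ends or a recovery occurs is at most $1/\zeta+JN^{2n}\le2/\zeta$. Since $\sum_j\beta_j\le2/N$, a recovery occurs in that time with probability at most $4/N\le1/3$. The expected duration of the whole process is therefore at most $3/\zeta$. So the expected number of recoveries to $j$ is at most $3\beta_j$.

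Every positive reward is preceded by a recovery. After a recovery to $j$, the expected reward earned before the next recovery is at most $(\chi_j+1/N)/\beta_j$. Here $\chi_j$ is the probability that a stay in $j$ ends with an attempt of a type $i\le s(j)$. Consequently
$$
v^\pi(h_0)\le3\sum_{j\le J}\chi_j+o(1).
$$

Recoveries can only shorten a stay, so Lemma 5(2) and (3) give $\chi_j=o(1)$ unless $b(j)=s(j)$. This equality holds for at most one state in a round of constant level. By Lemma 5(4), it holds for at most $R+n\cdot n(n+1)L=2R$ states in all.

Thus $v^\pi(h_0)\le6R+o(1)$ for every $\pi\in\Pi_L$. The ratio in the theorem is at least $n/6-o(1)$, and $n$ is arbitrary. ∎
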